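# The Price of Impatience in Markovian Tandem Lines with Any Number of Stations and Fully Flexible Servers

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider tandem lines with exponential service requirements, any number of stations, and at least two servers, each of whom can be assigned to every station. Service rates may depend arbitrarily on the server and the task, teams may have task-dependent synergy, and customers may abandon whenever no server is assigned to them. Let $\lambda^*$ be the linear programming bound on the throughput, and let $L$ be the ratio of $\lambda^*$ to the throughput obtained by keeping all servers in one team. We construct a policy whose throughput is at least $(1-o(1))\lambda^*\ln\ln L/\ln L$ as $L\to\infty$. The estimate is uniform in the numbers of stations and servers, the abandonment rate, and the buffer sizes, which may be zero. We also show that this worst-case guarantee is best possible, including its leading constant, even with infinite buffers. In particular, once $L$ exceeds an absolute constant, no degree of impatience makes full collaboration optimal.

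## 1 Introduction

Flexible servers in a service line can be used in two opposite ways. They can spread out over the tasks at which they are best, or they can form one team that takes each customer through the whole line. The second rule, known as the expedite policy, never makes a customer wait, so it becomes more attractive when customers are impatient. This paper determines how much of the benefit of specialization can be destroyed by impatience.

We use the Markovian version of the model of Chatterjee, Andradóttir, and Ayhan (2026). There are $N\ge1$ stations in series and $M\ge2$ servers. Station 1 draws on an unlimited supply of customers. The intermediate buffers have sizes in $\{0,1,\ldots,\infty\}$, and blocking occurs after service. A station serves one customer at a time, and service requirements are independent exponential variables with mean 1. Any server can be moved to any station, or idled, instantly and at any time. Server $i$ works alone at station $j$ at rate $\mu_{ij}\ge0$, where $\sum_i\mu_{ij}>0$. A team of two or more servers at station $j$ works at $\gamma_j\ge1$ times the sum of its members' rates. A customer who has completed station 1 and to whom no server is assigned abandons at rate $\theta\ge0$. As in that paper, a customer with an assigned server does not abandon, whatever that server's rate.

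Let $\lambda^*$ be the linear programming bound on the throughput, $g_E$ the throughput of the expedite policy, and $g^*$ the optimal throughput. The ratio $L=\lambda^*/g_E$ measures the potential value of specialization. It equals 1 for generalists and can be as large as $\min\{M,N\}$. We prove that
$$g^*\ \ge\ (1-o(1))\,\frac{\ln\ln L}{\ln L}\,\lambda^*\ =\ (1-o(1))\,\frac{L\ln\ln L}{\ln L}\,g_E\qquad\text{as }L\to\infty,$$
where the error term depends on $L$ alone. We also construct lines in which no policy does asymptotically better. Thus the worst-case price of impatience $\lambda^*/g^*$ is asymptotic to $\ln L/\ln\ln L$. A longer line offers more opportunities to abandon, yet for a given $L$ the guarantee does not depend on the length. The result is asymptotic in $L$, and the thresholds produced by our proof are very large.

For patient customers, optimal policies are known mainly for generalists and for two stations; see Andradóttir, Ayhan, and Down (2001), Van Oyen, Gel, and Hopp (2001), and Hasenbein and Kim (2011). Synergy was studied by Andradóttir, Ayhan, and Down (2011), and task-dependent synergy by Wang, Andradóttir, and Ayhan (2015). The linear program is due to Andradóttir, Ayhan, and Down (2003). They show that, with additive rates, unlimited buffers, and no abandonments, its value can be approached.

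For impatient customers, Andradóttir and Ayhan (2023) find the optimal policy for two stations and two additive servers. Chatterjee et al. (2026), the work closest to ours, extend this to synergistic servers. They also prove that the expedite policy is optimal for generalists in lines of any size. Other two-station models with abandonments are treated by Zayas-Cabán, Xie, Green, and Lewis (2016) and by Curtis, Grosof, and Iravani (2026). Momčilović and Squillante (2011) study long loss lines with dedicated servers, whose throughput vanishes as the line grows. For arbitrary rates and line sizes, the only earlier guarantee that we know to hold for all $\theta$ is $g^*\ge g_E=\lambda^*/L$.

Our proof borrows several ideas from elsewhere. It uses the product form of processor-sharing networks (Kelly, 1979) and the delay-sequence method of packet routing (Leighton, Maggs, Ranade, & Rao, 1994). It also uses pushing dynamics like those of PushASEP (Borodin & Ferrari, 2008) and the splitting argument for dependent sums in Janson (2004). Keeping a small pooled reserve of capacity is in the spirit of Tsitsiklis and Xu (2012).

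Section 2 defines the benchmarks. Section 3 describes our policy, and Section 4 proves its guarantee. Section 5 shows that the guarantee cannot be improved, and Section 6 concludes. Three technical lemmas are proved in the Appendix.

## 2 Systems with Arbitrary Service Rates

The line starts empty. Let $D_\pi(t)$ count the completions at station $N$ by time $t$ under policy $\pi$, and set
$$g_\pi=\limsup_{t\to\infty}\frac{\mathbb E D_\pi(t)}t,\qquad g^*=\sup_\pi g_\pi .$$
The supremum is over nonanticipating policies. These may use auxiliary randomness. They may also time-share, that is, use a mixture of assignments, in which case the transition rates are the corresponding averages.

With finite buffers this freedom does not change $g^*$. The model is then a finite communicating Markov decision process, so its optimality equation has a solution with constant gain (Puterman, 1994, Chapters 8 and 9). The inequalities in that equation are preserved under mixing of actions. Hence a stationary deterministic policy attains $g^*$.

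Put $\nu_{ij}=\gamma_j\mu_{ij}$ and $\Sigma'_j=\sum_i\nu_{ij}$. The expedite policy has throughput $g_E=(\sum_j1/\Sigma'_j)^{-1}$. Let $\lambda^*$ be the largest $\lambda$ for which there are $x_{ij}\ge0$ with
$$\sum_i x_{ij}\nu_{ij}\ge\lambda\ \text{ for all }j,\qquad \sum_jx_{ij}\le1\ \text{ for all }i,\tag{1}$$
and let $L=\lambda^*/g_E$. These quantities do not depend on $\theta$ or on the buffers.

**Proposition 1.** *We have $g_E\le g^*\le\lambda^*$ and $1\le L\le\min\{M,N\}$.*

*Proof.* Let $x_{ij}$ be the expected fraction of $[0,t]$ that server $i$ spends at station $j$ under $\pi$. Then $\mathbb ED_\pi(t)/t\le\sum_ix_{ij}\nu_{ij}$ for every $j$, so $g^*\le\lambda^*$. An optimal solution of (1) satisfies $\lambda^*/\Sigma'_j\le\min\{1,\sum_ix_{ij}\}$. Summing over $j$ bounds $L$. ∎

The next lemma lets us specify a policy through the share of each server's time that each customer receives.

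**Lemma 2.** *Let $\mathcal A$ be a set of stations. Suppose that $y_{ij}\ge2/M$ for all $i$ and all $j\in\mathcal A$, and that $\sum_{j\in\mathcal A}y_{ij}\le1$ for all $i$. Then some mixture of assignments serves each $j\in\mathcal A$ at rate $\sum_iy_{ij}\nu_{ij}$. Every assignment in the mixture puts at least two servers at each station of $\mathcal A$ and none elsewhere.*

*Proof.* Apply a uniformly random cyclic shift to the servers, and place the first $2|\mathcal A|$ of them in pairs at the stations of $\mathcal A$. Send each remaining server $i$ to station $j\in\mathcal A$ with probability $(y_{ij}-2/M)/(1-2|\mathcal A|/M)$, and idle it otherwise. Server $i$ is then at station $j$ with probability $y_{ij}$, and every team has its synergy. ∎

## 3 Proposed Policy for $N$ Stations and $M$ Servers

We group the stations into cells and let the customers follow well-separated tokens. A customer who is ahead of its token might abandon if left alone, so it receives a small escort, under which it keeps creeping forward. If it comes close to its predecessor, a large crew pushes the predecessor ahead. In a long line this can happen many times to each customer. The cost of these pushes, however, is governed by $L$ and not by $N$.

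### 3.1 Cells, Signals, and Tokens

Rescale time so that $\lambda^*=1$. Fix a solution of (1) with $\sum_ix_{ij}\nu_{ij}=1$ for all $j$, and with $x_{ij}=0$ whenever $\nu_{ij}=0$. Put
$$a_j=\sum_ix_{ij},\qquad h_j=M/\Sigma'_j .$$
Then $\sum_ja_j\le M$ and $\sum_j1/\Sigma'_j=L$. A customer at station $j$ who receives a share $y/M$ of every server is served at rate $y/h_j$.

Fix $\varepsilon\in(0,1/12]$ and define
$$q=(6e^4)^{-1/\varepsilon},\qquad q_0=(q/3)^3,\qquad \eta=\frac{q_0}{2e},\qquad T_0=\frac{\ln(1/q_0)}{\varepsilon\eta}.$$
Fix an integer $b\ge\max\{T_0/\varepsilon,\,4/(\varepsilon^2q_0)\}$ and let $T=(1+7\varepsilon)b$. These constants depend only on $\varepsilon$. Let $d$ be the least positive integer with $d^{(1-2\varepsilon)bd}\ge L$, and set
$$K=\varepsilon d/2,\qquad Q=\Big(\frac{\varepsilon K}{4T}\Big)^b,\qquad p=d^{-(1-\varepsilon)bd}.$$
Then
$$pL\le d^{-d},\qquad d\sim\frac{\ln L}{(1-2\varepsilon)\,b\,\ln\ln L}\quad(L\to\infty).\tag{2}$$
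In Sections 3 and 4 and in the Appendix, $L$ exceeds a threshold that depends only on $\varepsilon$. In particular, $d$ is large, $K\ge4$, and $d\le L\le M$.

**Cells.** Starting at station 1, we cut the line into consecutive *cells* $1,\ldots,\bar c$. A cell begins with a *lead-in*, which is the longest (possibly empty) run of stations with $\sum a_j<1$. The lead-in is followed by $b$ *segments*, each of which is the shortest run with $\sum h_j\ge\varepsilon K$. The last cell may be incomplete. Every other cell has $\sum a_j\ge1$, so $\bar c\le M+1$.

**Signals.** Time is divided into *frames* of length $T$. In each frame, independently of the other frames, station $j$ emits *signals* from two independent sources. The first is a Poisson process of rate $1-3\varepsilon+K/h_j$.

The second is an auxiliary network of $M$ processor-sharing queues, each working at speed $\varepsilon$. For each nonempty lead-in, virtual jobs arrive in a Poisson stream of rate $\varepsilon\eta$ and pass through its stations in order. For station $j$, a job joins queue $i$ with probability $x_{ij}\nu_{ij}$ and brings an exponential amount of work with mean $1/\nu_{ij}$. When that work is finished, station $j$ emits a signal. Each queue has load at most $\eta$, and we start the network in equilibrium in every frame.

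Suppose that queue $i$ holds $n_i$ jobs, of which $n_{ij}$ are at station $j$. The signal rate at $j$ is then $\sum_iy_{ij}\nu_{ij}$, where
$$y_{ij}=(1-3\varepsilon)x_{ij}+\frac KM+\varepsilon\frac{n_{ij}}{n_i}\qquad(0/0=0).\tag{3}$$

At the start of frame $t$, put a marker at the first station of cell $c$. Advance it whenever its current station emits a signal. Let $F(t,c)=1$ if it is still in the cell at the end of the frame, and let $F(t,c)=0$ otherwise. We set $F(t,c)=0$ for $c\notin\{1,\ldots,\bar c\}$. The following lemma is proved in the Appendix.

**Lemma 3.** *For every finite set $\mathcal S$ of pairs $(t,c)$, we have $\mathbb P(F=1\text{ on }\mathcal S)\le q^{|\mathcal S|}$.*

**Tokens.** In the rest of Sections 3 and 4, time is measured in frames, so frame $t$ is $[t,t+1)$. For $k\ge1$ let $z_k(t)=\lfloor(1-\varepsilon)t\rfloor-k(d+1)$. During frame $t$, token $k$ is at position $Y_k(t)$, where $Y_0=\infty$, $Y_k(0)=z_k(0)$, and
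$$Y_k(t+1)=\min\big\{Y_k(t)+1-F(t,Y_k(t)),\ \ Y_{k-1}(t+1)-d,\ \ z_k(t+1)\big\}.\tag{4}$$
Thus $Y_k\le z_k$ and $Y_k\le Y_{k-1}-d$. By induction on $k$, each token advances by 0 or 1 per frame. The tokens depend only on the signals.

### 3.2 Server Assignment

Customer $k$ starts at station 1 when $Y_k$ reaches 1, and is *present* from then until it leaves. Let $X_k$ be its cell. We set $X_k=-\infty$ before it starts and $X_k=\bar c+1$ after it finishes. If it abandons, $X_k$ keeps its last value. Its *target* is
$$V_k=\max_{m\ge0}\big(\max\{X_{k+m},Y_{k+m}\}+4m\big)=\max\{X_k,\,Y_k,\,V_{k+1}+4\}.\tag{5}$$
Targets are nondecreasing and move in unit jumps. If $V_k>Y_k$, then some customer $k'\ge k$ has started, and hence so has customer $k$.

Customers are halted by two rules.

- **(H1)** A present customer is halted when $V_k-X_k$ reaches 3.
- **(H2)** Customer $k$, present or not, is halted whenever customer $k-1$ is halted and $V_k=V_{k-1}-4$.

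A halt ends when $Y_k=V_k$. At each event we update the targets, end the halts that are due, and then apply the two rules in increasing order of $k$.

To define the crews, let $w_c$ be the sum of $1/\Sigma'_j$ over cell $c$, with $w_0=0$. For $c=2,\ldots,\bar c+1$ put $W_c=w_{c-1}+w_{c-2}$. Call $c$ *heavy* if $W_c>2^{-d}$. Otherwise $c$ has *class* $u$, where $u\ge d$ is the integer with $2^{-u-1}<W_c\le2^{-u}$. Let $\kappa_u$ be the number of indices of class $u$. Since $\sum_cW_c\le2L$,
$$\#\{c\text{ heavy}\}\le2^{d+1}L,\qquad\sum_{u\ge d}\kappa_u2^{-u}\le4L.\tag{6}$$
Each class $u$ has a crew with share $s_u$. The crew divides the frames into *slots* of length $\sigma_u$. We take
$$s_u=2p\kappa_u2^{-u}+2^{-u/4},\qquad\sigma_u=2^{-\lfloor2u/3\rfloor}.$$

Present customers are served as follows.

1. **Carrying.** If $X_k=Y_k$, customer $k$ receives the shares (3) at its current station, even if it is halted.
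2. **Escorting.** If $X_k=c>Y_k$ and customer $k$ is not halted, it receives a share $2/(\zeta_{k,c}M)$ of every server. Here $\zeta_{k,c}$ is drawn uniformly from $[1/2,1]$ when the customer enters cell $c$.
3. **Crews.** Suppose that $V_k$ jumps to an index $c>X_k$ of class $u$, and that customer $k$ is not halted after the jump. Then a *request* is filed. Crew $u$ handles the requests of each slot one at a time during the next slot. It gives the customer an additional share $s_u$ of every server until the customer reaches $c$, is halted, or leaves. Requests unfinished at the end of that slot are discarded, and the slot in which they were filed is called *overloaded*.

We construct the process from independent primitives. A carried customer completes its station at each signal there. The escort of customer $k$ completes station $j$ after supplying a unit exponential amount $S_{k,j}$ of work. A crew uses fresh unit exponential amounts for each request and station. A station is completed as soon as one of these sources completes it.

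By the memoryless property, this construction has the correct transition rates. The controller realizes it by attributing each observed completion to a source with probability proportional to that source's rate. It simulates the signals at stations without a carried customer.

**Proposition 4.** *The following statements hold at all times.*

*(i) A present customer has $X_k\ge Y_k$.*

*(ii) The target of a halted customer does not change.*

*(iii) Present customers have $V_k-X_k\le3$ and occupy distinct cells. In particular, no buffer is used and nobody is blocked.*

*(iv) The shares satisfy the hypotheses of Lemma 2. Consequently, only halted customers can abandon.*

*Proof.* We argue by induction over events.

(i) A customer who is in its token's cell at the end of a frame was carried throughout the frame. It is therefore not behind the marker. Hence $F=1$ for that cell, and the token stays in place.

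(ii) A halted customer has $Y_k<V_k$. Under (H1) this follows from (i), and under (H2) we have $V_k\ge Y_{k-1}-4>Y_k$.

Suppose that the target of a halted customer $k$ jumps from $c$ to $c+1$. Then, for some $m\ge0$, the quantity $\max\{X_{k+m},Y_{k+m}\}$ jumps from $c-4m$ to $c-4m+1$. By (5), just before the jump we have $V_{k+l}=c-4l$ for $0\le l\le m$. By (H2), customer $k+m$ is halted, so $Y_{k+m}<V_{k+m}=X_{k+m}$. This customer receives no service, and one step of its token cannot exceed $X_{k+m}$. This contradicts the jump.

(iii) The difference $V_k-X_k$ starts at 0 and increases in unit steps. Once it reaches 3, it cannot increase until the halt ends, and it is then 0. For present customers $k<k'$ we obtain $X_{k'}\le V_{k'}\le V_k-4<X_k$.

(iv) Every served customer is carried or escorted, so it has a share of at least $2/M$ of each server. By (i), the tokens of present customers lie in $\{1,\ldots,\bar c\}$. Hence at most $M/d+1\le2M/d$ customers are present. The escorts and the terms $K/M$ in (3) therefore use at most $2K/d=\varepsilon$ of each server. The other terms in (3) use at most $1-2\varepsilon$. By (2) and (6), the crews use at most $8pL+\sum_{u\ge d}2^{-u/4}\le\varepsilon$. ∎

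## 4 Properties of the Proposed Policy

We now show that few customers are ever halted. Let $A_{k,c}$ be the time at which customer $k$ enters cell $c$. Its escort alone would take it across the cell in time
$$H_{k,c}=\frac{\zeta_{k,c}}{2T}\sum_{j\in\text{cell }c}h_jS_{k,j}.$$
The next lemma is proved in the Appendix. Its density bound, which prevents requests from bunching in time, is the reason for randomizing the escorts.

**Lemma 5.** *For $1\le c<\bar c$, we have $\mathbb Ee^{-H_{k,c}}\le1/Q$, and $H_{k,c}$ has a density bounded by 1. Moreover, for any finite set of such pairs $(k,c)$ and bounded measurable functions $\varphi_{k,c}\ge0$,*
$$\mathbb E\Big[\prod\mathbf 1\{A_{k,c}<\infty\}\,\varphi_{k,c}(A_{k,c},H_{k,c})\ \Big|\ \text{all signals}\Big]\le\prod\sup_a\mathbb E\,\varphi_{k,c}(a,H_{k,c}).\tag{7}$$

**Tracing a token.** The delay of token $k$ is
$$\Delta_k(t)=(1-\varepsilon)t-k(d+1)-Y_k(t)\ge0.$$
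Starting from $(k,t)$, we trace (4) backward.

- If $Y_k(t)=z_k(t)$, stop. Here $\Delta_k(t)<1$.
- Otherwise, if $Y_k(t)=Y_{k-1}(t)-d$, move to $(k-1,t)$. Here $\Delta_k(t)=\Delta_{k-1}(t)-1$.
- Otherwise, move to $(k,t-1)$. Here $\Delta_k(t)=\Delta_k(t-1)-\varepsilon+F(t-1,Y_k(t-1))$. Call this step a failure if $F=1$ and a success if $F=0$.

This produces a *token word* in three letters. If it has length $\ell$ and contains $f$ failures, then
$$0\le\Delta_k(t)<1+f-\varepsilon\ell.\tag{8}$$
Given $(k,t)$, the word determines where the trace stops, and hence all token positions along it. In particular, it specifies $f$ distinct pairs at which $F=1$.

**Tracing a target.** For $k\ge2$ and $c\le\bar c$, call $(k,c)$ an *incursion* if $V_k$ jumps to $c$ at a time when $Y_{k-1}\le c+4$. We trace this jump backward as well. Suppose that the current jump takes $V_{k'}$ to $c'$.

- If $c'\le Y_{k'}+1$ at that time, stop.
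- Otherwise, if $V_{k'+1}$ jumps to $c'-4$ at the same time, move to that jump. Call this step a *push*.
- Otherwise, move to the jump of $V_{k'}$ to $c'-1$. Call this step a *creep* at the pair $(k',c'-1)$.

The trace ends, because $c'$ decreases at each step and the trace can continue only if $c'\ge3$.

In a creep, $X_{k'}$ itself jumps to $c'$. Throughout its stay in cell $c'-1$, the customer had $Y_{k'}<X_{k'}=V_{k'}$. It was therefore neither carried nor served by a crew. By Proposition 4(ii), it was not halted either. Hence the jump takes place at time $A_{k',c'-1}+H_{k',c'-1}$, and the next jump in the trace takes place no later than $A_{k',c'-1}$.

Consider an incursion $(k,c)$ in frame $t$. Suppose that its *target word* has $m$ pushes and $n$ creeps, and that the trace stops in frame $t_0$. Suppose that the token word of $(k-1,t)$ has length $\ell$ and $f$ failures. We call $r=n+\ell$ the *size* of the incursion. We have
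$$Y_{k-1}(t)\le c+4,\qquad Y_{k+m}(t_0)\ge c-4m-n-1.\tag{9}$$
Thus $Y_{k-1}(t)-Y_{k+m}(t_0)\le4m+n+5$. By the spacing of the tokens, this difference is at least $(m+1)d$. By (8) and $Y_{k+m}\le z_{k+m}$, it also exceeds
$$(1-\varepsilon)(t-t_0)+(m+1)(d+1)-1-\ell .$$
It follows that $n\ge d-5+m(d-4)$ and $t+1-t_0\le2r$. In particular, the times $H$ of the $n$ creeps sum to at most $2r$.

The first inequality in (9), together with (8), gives $(1-\varepsilon)t-k(d+1)-c\le\ell$. The second, together with $Y_{k+m}(t_0)\le z_{k+m}(t)$, bounds the same quantity below by $-n-1$. In summary,
$$n\ge d-5,\qquad m\le n,\qquad f>\varepsilon\ell-1,\qquad\big|(1-\varepsilon)t-k(d+1)-c\big|\le r+1.\tag{10}$$
By the last inequality, if two of $k,c,t$ are given and the size is at most $R$, then the third has at most $5R$ possible values.

We call the first creep in the trace the *driver*. It finishes exactly at the time of the incursion.

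A *certificate* consists of $k$, $c$, an interval $I$ inside a frame $t$, a target word, and a token word, all subject to (10). It *occurs* if $(k,c)$ is an incursion at a time in $I$ and has these two words. Its *weight* is
$$\omega=|I|\,q^fe^{2r}Q^{1-n}.$$

**Lemma 6.** *(i) Consider certificates of size at most $R$ whose indices $k$ are pairwise at least $4R$ apart. The probability that they all occur is at most the product of their weights.*

*(ii) Fix a certificate, an interval $I'$, and two distinct pairs $(k',c')$ with $1\le c'<\bar c$ that are not among its creeps. The probability that the certificate occurs and that $A+H\in I'$ for both pairs is at most $\omega|I'|^2$.*

*(iii) Fix a partition of each frame into intervals, and consider certificates that use these intervals. The sum of $e^r\omega$ over certificates with given $(k,c)$ is at most $p$. The sum over certificates with given $(c,I)$ is at most $p|I|$.*

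*Proof.* For one certificate, apply (7) with $\varphi(a,H)=\mathbf 1\{a+H\in I\}$ for the driver and $\varphi(a,H)=e^{-H}$ for the other creeps. Their times sum to at most $2r$. Hence, given the signals, the certificate occurs with probability at most $|I|e^{2r}Q^{1-n}$. It can occur only if its $f$ failures do, and Lemma 3 supplies the factor $q^f$. Including two more indicator functions in (7) proves (ii).

A certificate involves only customers and tokens with indices in $[k-r-1,k+r]$. In (i) these ranges are disjoint, so all creep pairs are distinct. If the certificates can occur together, their failure pairs are also distinct, because two tokens never share a position. The same argument therefore proves (i).

For (iii), there are at most $2^{2n+1}$ target words with $n$ creeps and at most $3^\ell$ token words of length $\ell$. For given words there are at most $5r$ choices of $t$ in the first sum, and of $k$ in the second. Hence the first sum, and the second divided by $|I|$, are at most
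$$\sum_{n\ge d-5}\sum_{\ell\ge0}2^{2n+1}3^\ell\,5r\,e^{3r}q^{\varepsilon\ell-1}Q^{1-n}\le\frac{10Q}q\sum_{n\ge d-5}\Big(\frac{4e^4}Q\Big)^n\sum_{\ell\ge0}2^{-\ell}\le\frac{40Q}q\Big(\frac{4e^4}Q\Big)^{d-5}.$$
Since $Q$ is a constant multiple of $d^b$, the right side is $d^{-(1-o(1))bd}\le p$. ∎

In particular, for every $(k,c)$ and every $R\ge0$,
$$\mathbb P\big((k,c)\text{ is an incursion of size greater than }R\big)\le pe^{-R}.\tag{11}$$
A request by customer $k$ for the index $c$ coincides with the incursion $(k+1,c-4)$. Lemma 6 therefore also controls the workload of the crews. The proof of the next lemma is in the Appendix.

**Lemma 7.** *A given slot of crew $u$ is overloaded with probability at most $2^{u+1}e^{-u^2}$.*

For $c=2,\ldots,\bar c+1$, let $\mathcal E_{k,c}$ be the event that (H1) halts customer $k$ in cell $c-1$.

**Proposition 8.** *We have $\mathbb P(\mathcal E_{k,c})\le p$. If $c$ has class $u$, then $\mathbb P(\mathcal E_{k,c})\le p\,2^{-5u/4}$.*

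*Proof.* On $\mathcal E_{k,c}$, the target $V_k$ jumps to $c$, $c+1$, and $c+2$ while $Y_k\le X_k\le c-1$. These jumps coincide with the incursions $(k+1,c-4)$, $(k+1,c-3)$, and $(k+1,c-2)$. The first claim follows from (11).

Now let $c$ have class $u$, and put $R=u^2$. Customer $k$ is not halted at the first jump or before the third, since its target would then stay fixed until its token arrived there. Hence a request is filed at the first jump, in some slot $I$. Unless $I$ is overloaded, all three jumps take place in $I$ or in the next slot. One of the following cases must therefore hold.

*Case 1: one of the three incursions has size greater than $R$.* By (11), this has probability at most $3pe^{-R}$.

*Case 2: the first incursion has size at most $R$, and $I$ is overloaded.* There are at most $5R/\sigma_u\le5R\,2^u$ possible slots. By Lemma 7, the probability is at most $10R\,4^ue^{-R}$.

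*Case 3: all three incursions have size at most $R$ and take place in $I$ or in the next slot.* The drivers of the second and third incursions finish at distinct times, later than every creep of the first. They are therefore two distinct pairs outside the first certificate. Each is determined by the number of pushes that precede it in its trace, so it has at most $R+1$ possible values. By Lemma 6(ii) and (iii), the probability is at most
$$p(R+1)^2(2\sigma_u)^2\le16p(R+1)^22^{-4u/3}.$$

Since $u\ge d$ is large and $\ln(1/p)\le bu\ln u$, the three bounds sum to at most $p2^{-5u/4}$. ∎

It remains to account for the halts that spread through (H2).

**Proposition 9.** *For every $k$, the expected number of customers among the first $k$ who are ever halted is at most $\varepsilon k$.*

*Proof.* Suppose that (H2) halts customer $k'$ with target $v$. Then customer $k'-1$ is halted with target $v+4$. Repeating this step leads to a halt under (H1). Such a halt has target at most $\bar c+3$, so $v<\bar c$. Moreover, $Y_{k'-1}\le v+4$ when $V_{k'}$ jumps to $v$. Thus $(k',v)$ is an incursion.

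Let $\Gamma_{k,c}$ be the largest $m\ge0$ such that $(k+l,c+2-4l)$ is an incursion for $l=1,\ldots,m$. By the preceding paragraph, at most $1+\Gamma_{k,c}$ halted customers trace back to $\mathcal E_{k,c}$. It suffices to show that, for each $k$,
$$\sum_c\mathbb E\big[(1+\Gamma_{k,c})\mathbf 1_{\mathcal E_{k,c}}\big]\le\varepsilon.\tag{12}$$

For an integer $R\ge1$, consider the $R$ pairs given by $l=4R,8R,\ldots,4R^2$. If all are incursions, then either one has size greater than $R$ or Lemma 6(i) applies to them. By (11) and Lemma 6(iii),
$$\mathbb P(\Gamma_{k,c}\ge4R^2)\le Rpe^{-R}+p^R\le p(R+3)e^{-R}.$$
For every integer $u\ge d$, it follows that
$$\mathbb E\big[(1+\Gamma_{k,c})\mathbf 1_{\mathcal E_{k,c}}\big]\le4u^2\,\mathbb P(\mathcal E_{k,c})+\sum_{R\ge u}4(R+1)^2p(R+3)e^{-R}\le4u^2\,\mathbb P(\mathcal E_{k,c})+p2^{-u}.$$
If $c$ is heavy, take $u=d$; Proposition 8 bounds the right side by $5d^2p$. Otherwise take $u$ to be the class of $c$; the bound is then $2p2^{-u}$. By (6) and (2), the sum in (12) is at most $(10d^22^d+8)pL\le\varepsilon$. ∎

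We can now prove our main result.

**Theorem 10.** *For every $\delta\in(0,1)$ there is a number $L_\delta$, depending only on $\delta$, with the following property. Consider the model of Section 1 with any $N\ge1$, $M\ge2$, rates $\mu_{ij}$, and synergy factors $\gamma_j\ge1$. If $L\ge L_\delta$, then there is a policy $\pi$, depending neither on $\theta$ nor on the buffer sizes, such that*
$$g_\pi\ \ge\ (1-\delta)\,\frac{\ln\ln L}{\ln L}\,\lambda^*$$
*for every $\theta\ge0$ and all buffer sizes, including zero.*

*Proof.* Use the policy of Section 3. For an integer $t$, let
$$k(t)=\Big\lfloor\frac{(1-\varepsilon)t-\bar c-\sqrt t}{d+1}\Big\rfloor .$$
If $k\le k(t)$ and $\Delta_k(t)<\sqrt t$, then $Y_k(t)>\bar c$. By Proposition 4, customer $k$ has then completed service by frame $t$, unless it was halted at some time. By (8) and Lemma 3,
$$\mathbb P\big(\Delta_k(t)\ge\sqrt t\big)\le\sum_{\ell>\sqrt t-1}3^\ell q^{\varepsilon\ell-1},$$
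which tends to 0 uniformly in $k$. Proposition 9 now shows that the expected number of completions in the first $t$ frames is at least $(1-\varepsilon-o(1))k(t)$ as $t\to\infty$.

A frame lasts $T$ time units, so by (2),
$$g_\pi\ge\frac{(1-\varepsilon)^2}{(d+1)T}\sim\frac{(1-\varepsilon)^2(1-2\varepsilon)}{1+7\varepsilon}\cdot\frac{\ln\ln L}{\ln L}\qquad(L\to\infty).$$
Recall that $\lambda^*=1$. Choosing $\varepsilon$ small and then $L_\delta$ large completes the proof. ∎

**Remark 1.** The proof counts every halted customer as lost and never uses the distribution of the patience times. The guarantee for this policy therefore also holds for arbitrary independent patience times, including customers who refuse to wait at all.

**Remark 2.** Let $M=N$ and $\gamma_j=1$. Suppose that each server has rate $\alpha$ at its own station and rate 1 elsewhere, where $1\le\alpha\le N$. Then $\lambda^*=\alpha$, $1\le g_E<2$, and $\alpha/2\le L\le\alpha$. For large $\alpha$, Theorem 10 gives $g^*\ge(1-\delta)\alpha\ln\ln\alpha/\ln\alpha$, however long the line is.

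## 5 Systems with the Largest Loss

We now show that Theorem 10 is sharp. In the lines below, some stations cannot be sped up appreciably by any team. The stations between them cannot be slowed down enough without leaving a customer unattended.

**Theorem 11.** *Fix $\theta>0$, $\gamma\ge1$, and $\delta>0$. For all sufficiently large $x$ there is a line with strictly positive rates, $\gamma_j=\gamma$ for all $j$, $1\le\lambda^*\le2$, and $L\le N\le x$, such that*
$$g^*\le(1+\delta)\,\frac{\ln\ln x}{\ln x}\,\lambda^*$$
*for all buffer sizes, finite or infinite.*

*Proof.* The notation in this proof is independent of Sections 3 and 4. Fix $\varepsilon\in(0,1)$ and an integer $\ell\ge1$, and put
$$\beta=\frac\varepsilon{6\ell},\qquad\rho=\frac\beta{\beta+2\gamma},\qquad n=\Big\lceil\frac{4\ell(1+2/\theta)}{\varepsilon\rho^{\ell}}\Big\rceil .$$
The line consists of one *hard* station followed by $n$ blocks. Each block has $\ell$ *easy* stations followed by one hard station. Thus $N=1+n(\ell+1)$.

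There are $M=2N$ servers. Each station has two servers of its own, who have $\nu_{ij}=1/2$ there. All other values of $\nu_{ij}$ are $\beta$ at easy stations and $\varepsilon/M$ at hard stations. No team serves a hard station at a rate above $1+\varepsilon$, and so $1\le\lambda^*\le1+\varepsilon$.

Fix a policy and a block, and number the block's stations $1,\ldots,\ell+1$. The *position* of a customer is the next station that it must complete. Let $A(t)$ count the abandonments from positions in the block, and let $a$ be their current rate. Thus $a\ge\theta$ whenever a customer in the block has no server.

We count two kinds of completions at position $\ell$. Let $U_1(t)$ count those that leave all easy positions of the block empty. Among the others, let $U_2(t)$ count those that find position $\ell+1$ empty. The rate inequalities below hold for every assignment, and hence for mixtures.

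*Step 1: completions at the hard station.* At most $U_1(t)+U_2(t)$ of these leave position $\ell+1$ empty. The remaining ones occur while a customer is waiting, so their rate is at most $2a/\theta$. Therefore
$$\mathbb ED_\pi(t)\le\mathbb EU_1(t)+\mathbb EU_2(t)+(2/\theta)\,\mathbb EA(t).\tag{13}$$

*Step 2: a bound on $U_1$.* Consider the largest occupied easy position, taken to be 0 if there is none. It drops by $\ell$ at each event counted by $U_1$. It increases in unit steps, at a rate of at most $1+\varepsilon+v$. Here $v$ is the sum of the rates $\nu_{ij}$ of servers working at easy stations of the block other than their own. The sum of $v$ over all blocks is at most $M\beta\le\varepsilon n$. Hence the average of $\mathbb EU_1(t)$ over the blocks is at most $(1+2\varepsilon)t/\ell$.

*Step 3: a bound on $U_2$.* If position $\ell+1$ is occupied and the block holds at least two customers, let $G$ be the position of the second most advanced customer, and put $\Phi=\rho^{\ell+1-G}$. Otherwise put $\Phi=0$.

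Each event counted by $U_2$ raises $\Phi$ from 0 to at least $\rho^\ell$. Only two kinds of events lower $\Phi$. Abandonments contribute at least $-a$ to its drift, and completions at the hard station contribute at least $-2\Phi$.

Suppose that $\Phi>0$. If $G\le\ell$ and a customer is in service at position $G$, then that service ends at a rate of at least $\beta/\gamma$. This contributes at least $(\beta/\gamma)(\rho^{-1}-1)\Phi=2\Phi$ to the drift. In every other case some customer in the block is waiting, so $2\Phi\le2a/\theta$. Since $0\le\Phi\le1$, integrating the drift gives
$$\rho^\ell\,\mathbb EU_2(t)\le1+(1+2/\theta)\,\mathbb EA(t).$$

*Step 4: averaging over the blocks.* Every abandoning customer has completed the first station of the line. The sum of $\mathbb EA(t)$ over the blocks is therefore at most $2t$. Averaging (13) yields
$$g^*\le\frac{1+2\varepsilon}\ell+\frac{4(1+2/\theta)}{n\rho^\ell}\le\frac{1+3\varepsilon}\ell .$$
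As $\ell\to\infty$ we have $\ln N\sim\ell\ln\ell$. The largest $\ell$ with $N\le x$ thus satisfies $\ell\sim\ln x/\ln\ln x$. Proposition 1 gives $L\le N$, and taking $3\varepsilon<\delta$ completes the proof. ∎

With patient customers and infinite buffers, these lines attain throughput 1 by keeping every server at its own station. The loss is therefore caused by impatience and not by slack in (1).

**Corollary 12.** *Consider all systems in the model of Section 1.*

*(i) The supremum of $\lambda^*/g^*$ over systems with $L\le x$ is asymptotic to $\ln x/\ln\ln x$ as $x\to\infty$. The same holds for the supremum over systems with $\min\{M,N\}\le x$.*

*(ii) There is an absolute constant $L_0$ such that the expedite policy is not optimal in any system with $L\ge L_0$, whatever the abandonment rate and the buffer sizes.*

*Proof.* If $L<L_\delta$, then $\lambda^*/g^*\le L_\delta$ by Proposition 1. Otherwise Theorem 10 applies. Since $\ln L/\ln\ln L$ is eventually increasing and $L\le\min\{M,N\}$, both upper bounds in (i) follow. Theorem 11 gives both lower bounds. For (ii), Theorem 10 gives $g^*/g_E\ge L\ln\ln L/(2\ln L)>1$ for large $L$. ∎

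For two stations and two servers with a common synergy factor and positive rates, Chatterjee et al. (2026, Proposition 10) show that the expedite policy is optimal once $\theta$ is large enough. In that setting $L\le2$. Corollary 12(ii) shows that this phenomenon can occur only when the value of specialization is bounded.

## 6 Conclusion

We studied Markovian tandem lines of any size with fully flexible servers, arbitrary service rates, task-dependent synergy, and impatient customers. If specialization is potentially worth a large factor $L$ over full collaboration, then a factor of $(1-o(1))L\ln\ln L/\ln L$ can be realized at every abandonment rate and without buffers. There are lines in which no more can be realized, even with infinite buffers.

These results identify the worst case, and not the optimal policy of a given line. The proof uses exponential service requirements and the ability of every server to attend every station. Natural next steps are to treat general service distributions and to obtain useful constants for moderate $L$, including the least possible $L_0$.

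## Appendix

**Proof of Lemma 3.** Frames are independent, so consider one frame $[0,T]$ and a set $\mathcal C$ of cells. For each cell define three events, the first two only if its lead-in is nonempty.

- (a) No virtual job arrives for the cell during $[0,T_0]$.
- (b) Some virtual job of the cell is in the network at time $T_0$.
- (c) A marker placed just after the lead-in at time $T_0$, and moved only by the Poisson signals, is still in the cell at time $T$.

If neither (a) nor (b) holds, some virtual job traverses the whole lead-in by time $T_0$. The original marker is never behind that job. Hence $F=1$ implies one of the three events. We claim that each kind of event holds for all cells of a given set $\mathcal C'$ with probability at most $q_0^{|\mathcal C'|}$.

The events (a) are independent across cells and have probability $e^{-\varepsilon\eta T_0}=q_0$.

The events (c) are also independent across cells. The stations of a segment, other than its last, have $\sum h_j<\varepsilon K$. The time to cross a segment, complete or not, is therefore a sum of independent exponential variables with total mean at most $\varepsilon+1/(1-3\varepsilon)\le1+5\varepsilon$. Its variance is at most 4. Since $T-T_0\ge(1+6\varepsilon)b$, Chebyshev's inequality bounds the probability of (c) by $4/(\varepsilon^2b)\le q_0$.

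For (b), a lead-in station $j$ puts load $\rho_{ij}=\eta x_{ij}$ on queue $i$, and $\rho_i=\sum_j\rho_{ij}\le1/2$. By the product-form theorem for open processor-sharing networks (Kelly, 1979, Chapter 3), the vectors $(n_{ij})_j$ are independent over $i$ in equilibrium, with probabilities
$$(1-\rho_i)\,n_i!\prod_j\frac{\rho_{ij}^{n_{ij}}}{n_{ij}!}.$$
Equivalently, given independent unit exponential variables $\xi_i$, the $n_{ij}$ are independent Poisson variables with means $\xi_i\rho_{ij}/(1-\rho_i)$.

Let $x_i(c)$ be the sum of $x_{ij}$ over the lead-in of cell $c$, and let $v_i=\sum_{c\in\mathcal C'}x_i(c)$. Then $v_i\le1$ and $\sum_iv_i\le|\mathcal C'|$. Using $y\le e^{y/2}$, the probability that (b) holds throughout $\mathcal C'$ is at most
$$\mathbb E\prod_{c\in\mathcal C'}\Big(2\eta\sum_ix_i(c)\xi_i\Big)\le(2\eta)^{|\mathcal C'|}\prod_i\frac1{1-v_i/2}\le(2e\eta)^{|\mathcal C'|}=q_0^{|\mathcal C'|}.$$
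This proves the claim.

There are $3^{|\mathcal C|}$ ways to assign one kind of event to each cell of $\mathcal C$. In each of them, some kind is assigned to at least a third of the cells. The required probability is thus at most $3^{|\mathcal C|}q_0^{|\mathcal C|/3}=q^{|\mathcal C|}$. ∎

**Proof of Lemma 5.** Let $G=\sum_{j\in\text{cell }c}h_jS_{k,j}$. The cell contains $b$ complete segments, so for $z\ge0$,
$$\mathbb Ee^{-zG}=\prod_j(1+zh_j)^{-1}\le(1+z\varepsilon K)^{-b}.$$
Since $H_{k,c}\ge G/(4T)$, we get $\mathbb Ee^{-H_{k,c}}\le1/Q$. Given $G$, the variable $H_{k,c}$ is uniform on an interval of length $G/(4T)$. Its density is therefore at most
$$4T\,\mathbb E[1/G]=4T\int_0^\infty\mathbb Ee^{-zG}\,dz\le\frac{4T}{(b-1)\varepsilon K}\le1.$$

For (7), reveal all signals at time 0. Reveal $\zeta_{k,c}$ and the variables $S_{k,j}$ of cell $c$ at time $A_{k,c}$. These variables are not used before that time, so $H_{k,c}$ is independent of everything revealed earlier.

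If one of the suprema in (7) is zero, the corresponding factor vanishes almost surely. Otherwise, divide each factor by its supremum. The product of the normalized factors revealed so far is then a nonnegative supermartingale along the successive entry times, with initial value 1. Its final value dominates the normalized product in (7), which proves the inequality. ∎

**Proof of Lemma 7.** Fix a slot $I$ and put $R=u^2$. Each request filed in $I$ corresponds to a distinct incursion $(k,c)$ in $I$ for which $c+4$ has class $u$. By Lemma 6, (2), and (6), the probability that one of these incursions has size greater than $R$ is at most $\kappa_upe^{-R}\le2^ue^{-R}$.

Let $J_k$ count those with index $k$ and size at most $R$, and let $m_k$ be the total weight of the corresponding certificates. Then $J_k\le5R$, and Lemma 6(iii) gives $\sum_km_k\le\kappa_up\sigma_u$.

For distinct indices in one residue class modulo $4R$, Lemma 6(i) gives $\mathbb E\prod J_k\le\prod m_k$. Since $e^y\le1+2y$ on $[0,1]$, each residue class satisfies
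$$\mathbb E\exp\Big(\sum\frac{J_k}{5R}\Big)\le\prod\Big(1+\frac{2m_k}{5R}\Big)\le\exp\Big(\sum\frac{2m_k}{5R}\Big).$$
Hölder's inequality over the $4R$ classes yields
$$\mathbb E\exp\Big(\frac{\sum_kJ_k}{20R^2}\Big)\le\exp\Big(\frac{2\kappa_up\sigma_u}{20R^2}\Big).$$
Thus $\sum_kJ_k\le J^*:=2\kappa_up\sigma_u+20R^3$, except with probability at most $e^{-R}$.

Now condition on the history at the end of $I$, and suppose that there are at most $J^*$ requests. A customer who files a request for $c$ is in cell $c-1$ or $c-2$. The crew time that it needs, in frames, is therefore at most a sum of fresh independent exponential variables with total mean $W_c/(s_uT)\le2^{-u}/(2s_u)$.

Let $\Theta$ be the sum of these bounds over all requests. Since $(1-y)^{-1}\le e^{2y}$ on $[0,1/2]$, the conditional expectation of $\exp(s_u2^u\Theta)$ is at most $e^{J^*}$. The conditional probability that $\Theta\ge\sigma_u$ is then at most
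$$\exp\big(J^*-s_u2^u\sigma_u\big)\le\exp\big(20u^6-2^{u/12}\big)\le e^{-R}.$$
Adding the three exceptional probabilities gives $(2^u+2)e^{-R}\le2^{u+1}e^{-u^2}$. ∎
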